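\documentclass{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cofN}{\mathrm{cof}(\mathcal{N})}

\title{On a countable class whose learnability is independent\\ of ZFC and of cardinal arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the EMX problem, a learner sees an i.i.d.\ sample and must pick a member of a given class whose probability is nearly maximal. Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff proved that the class of all finite sets of reals is EMX-learnable exactly when $2^{\aleph_0}<\aleph_\omega$, so that ZFC does not decide its learnability.

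\medskip
We show that independence already occurs for explicit \emph{countable} classes, such as the sets $\{x:\cos(nx)>0\}$, $n=1,2,\ldots$, and the finite unions of rational intervals of total length at most one. It persists when all of cardinal arithmetic is fixed. Every model with $2^{\aleph_0}>\aleph_\omega$ has an extension in which these classes are not even weakly learnable and, for each $k\ge1$, an extension in which their sample complexity is $\Theta((k+\log(1/\delta))/\eps)$. All these extensions have the same cardinals, cofinalities and exponentiation.

\medskip
We also find the exact learning rate in the original example. For the finite subsets of a set of size $\aleph_k$, the optimal failure probability with $m$ examples is $\Pr[\mathrm{Bin}(m,\eps)\le k]$ whenever $\eps<1/(k+1)$. Finally, we characterize the learnability of the interval class by a symmetry axiom for null sets, and show that for no countable Borel class is learnability equivalent to $2^{\aleph_0}<\aleph_\omega$.
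\end{abstract}

\section{Introduction}

Whether a class of binary classifiers can be learned is determined by its behavior on finite sets of points, through the VC dimension. Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff~\cite{BHMSY17,BHMSY19} discovered that in slightly more general problems the answer may depend on the model of set theory. They studied the following task, called EMX (see Section~\ref{sec:emx} for the definition).
\begin{quote}
\emph{A class $\F$ of subsets of $X$ is known, and a countably supported distribution $P$ on $X$ is not. Use independent examples from $P$ to select a member of $\F$ of almost the largest possible probability.}
\end{quote}
Their main theorem is that the class of finite subsets of $\R$ is learnable if and only if $2^{\aleph_0}<\aleph_\omega$. Two features of this example appear to drive the proof. The learner must name real numbers exactly, and so has continuum many possible outputs. Also, the problem has no structure beyond the cardinality of its domain.

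We show that neither feature is needed. Consider the countable classes
\begin{align*}
\Ccal&=\{C_n:n\ge1\},\qquad\text{where } C_n=\{x\in\R:\cos(nx)>0\},\\
\Ical&=\{\text{finite unions of rational open intervals, of total length at most }1\}.
\end{align*}
A learner for $\Ccal$ only has to output an integer frequency. Our main result (Theorem~\ref{thm:main}) implies that the learnability of each of these classes is independent of ZFC. Fixing the continuum at any value above $\aleph_\omega$, together with the rest of cardinal arithmetic, does not settle the question. Nor does it settle the sample complexity in case the class is learnable.

The theorem of~\cite{BHMSY17} has been transferred to class-ratio learning~\cite{FR}, bandit learning~\cite{HY} and proper multiclass learning~\cite{ADDST}. Recently, Ben-David, Mansouri and Mehrotra~\cite{BMM} used a different method to prove independence for deterministic proper learning from positive examples. These results concern uncountable classes, and they alter learnability by altering cardinal arithmetic. Countable classes do occur in the undecidability results of Caro~\cite{Caro} and Sterkenburg~\cite{Sterk}. There an arithmetical sentence is encoded in the definition of the class, so learnability is the same in all models with the standard integers and forcing cannot affect it. We know of no earlier countable class whose EMX learnability can be changed by forcing. As in~\cite{BHMSY17}, learners are arbitrary functions; see Hart~\cite{Hart} for the effect of requiring measurability.

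\subsection{Technical contribution}

\subsubsection{Exact learning rates.}
For the finite subsets of a set of size $\aleph_k$, $k\ge1$, the results of~\cite{BHMSY17} bound the sample complexity from above by $O(k/(\eps\delta))$ and by $O((k\log(k/\eps)+\log(1/\delta))/\eps^2)$, and from below by $\Omega(k)$. Theorem~\ref{thm:fin} determines the minimax failure probability exactly, for every sample size and every $\eps<1/(k+1)$. The upper bound analyzes the compression scheme of~\cite{BHMSY17} by the method of statistically equivalent blocks~\cite{Tukey}; the same binomial tail is familiar from scenario optimization~\cite{CG}. The new part is the matching lower bound against all learners. It starts from Kuratowski's free set argument~\cite{Kur}, whose relevance to EMX was noticed by Hart~\cite{Hart}. Configurations of the kind we use were studied by Gillibert and Wehrung~\cite{GW}.

\subsubsection{Countable classes and random reals.}
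If a class is countable, then the output of a learner on a tuple of random reals is, up to a small error, a function of finitely many of the random reals. Thus a learner for $\Ccal$ yields a map into finite sets, to which the lower bound above applies. In the other direction, Bartoszy\'nski's description of the cofinality $\cofN$ of the null ideal~\cite{Bar} reduces learning $\Ccal$ to learning the finite subsets of a set of size $\cofN$. The two bounds can be made to meet without changing the continuum.

\subsubsection{Axioms of symmetry.}
Theorem~\ref{thm:null} shows in ZFC that $\Ical$ is unlearnable precisely when Freiling's symmetry axiom for null sets~\cite{Fre} holds for tuples of every finite size. The first size at which it fails gives the sample complexity up to a constant factor. The idea of obtaining such symmetry from random reals comes from the work of Friedman~\cite{Fri}, Freiling~\cite{Fre} and Shipman~\cite{Ship} on Fubini theorems for nonmeasurable functions.

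\subsection{Outline}
Section~\ref{sec:emx} fixes notation, and Section~\ref{sec:fin} computes the rates for finite sets. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:null} characterizes the learnability of $\Ical$. Section~\ref{sec:card} shows that no countable example can be governed by the continuum in the way the original one is. Open questions are collected in Section~\ref{sec:future}.

\section{The EMX problem and its failure probability}\label{sec:emx}

Let $\F$ be a nonempty class of subsets of $X$. Data distributions $P$ are always countably supported, and $\Opt_P=\sup_{h\in\F}P(h)$.

\begin{definition}[EMX learning~\cite{BHMSY17}]
A \emph{learner} with $m$ examples is a function $G:X^m\to\F$. Its \emph{failure probability} at accuracy $\eps$ is
\[\sup_P\ \Pr_{S\sim P^m}\bigl[\Opt_P-P(G(S))\ge\eps\bigr].\]
Let $\delta_\F(m,\eps)$ be the infimum of this quantity over $G$. The \emph{sample complexity} $m_\F(\eps,\delta)$ is the least $m$ for which some learner has failure probability at most $\delta$. The class is \emph{learnable} if $m_\F(\eps,\delta)<\infty$ for all $\eps,\delta>0$, and \emph{weakly learnable} if $m_\F(1/3,1/3)<\infty$.
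\end{definition}

For an integer $k\ge0$ and $0<a<1$, put
\[B_k(m,a)=\Pr[\mathrm{Bin}(m,a)\le k],\qquad L_k(m,a)=B_{k-\lfloor(k+1)a\rfloor}(m,a).\]
The function $L_k(m,\cdot)$ is right-continuous and agrees with $B_k(m,\cdot)$ for $a<1/(k+1)$. For fixed $m$ and $a$, we have $L_k(m,a)=1$ once $k$ is large enough. If $a,\delta\le1/2$, the least $m$ with $B_k(m,a)\le\delta$ is
\begin{equation}\label{eq:order}
\Theta\Bigl(\frac{k+\log(1/\delta)}{a}\Bigr),
\end{equation}
with absolute constants. This follows from the Chernoff bound and the inequalities $B_k(m,a)\ge1-ma/(k+1)$ and $B_k(m,a)\ge(1-a)^m$. The same estimate holds for $L_k$, since $k+1-\lfloor(k+1)a\rfloor\ge(k+1)/2$.

\begin{definition}[Thin $\omega$-covers]
A class is an \emph{$\omega$-cover} of $X$ if each finite subset of $X$ lies in one of its members. It is \emph{open} if its members are open. A class of Borel sets is \emph{$v$-thin}, where $v<1$, if there is a Borel probability measure $\mu$ with $\mu(h)\le v$ for all its members $h$.
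\end{definition}

For an $\omega$-cover, $\Opt_P=1$ for every $P$. The class $\Ical$ is an open $\omega$-cover of $\R$. Uniform measures on long intervals show that it is $v$-thin for every $v>0$. The class $\Ccal$ is $1/2$-thin, by the uniform measure on $[0,2\pi]$. It too is an open $\omega$-cover: given $x_1,\ldots,x_s$, Dirichlet's approximation theorem provides $n\ge1$ such that each $nx_i/(2\pi)$ is within $1/5$ of an integer.

\section{Exact rates for classes of finite sets}\label{sec:fin}

\begin{theorem}\label{thm:fin}
Let $k\ge0$ be an integer, and let $\F$ be the class of finite subsets of a set of cardinality $\aleph_k$. For all $m\ge1$ and $0<\eps<1$,
\[L_k(m,\eps)\le\delta_\F(m,\eps)\le B_k(m,\eps).\]
In particular, $\delta_\F(m,\eps)=\Pr[\mathrm{Bin}(m,\eps)\le k]$ when $\eps<1/(k+1)$.
\end{theorem}

We state the two halves as lemmas, since both are needed later.

\begin{lemma}\label{lem:upper}
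If $|Z|\le\aleph_k$, there is a map $H$ from samples to finite subsets of $Z$ such that, for all $P$, $m$ and $\eps$,
\[\Pr_{S\sim P^m}[P(H(S))\le1-\eps]\le B_k(m,\eps).\]
\end{lemma}

\begin{proof}
We define $H$ by recursion on $k\ge-1$, where $k=-1$ stands for finite $Z$. In that case let $H(S)=Z$. For $k\ge0$, well-order $Z$ in type $|Z|$. Each segment $Z_{\le z}$ has size less than $\aleph_k$, so the previous stage gives a map $H_z$ for it. Let $H(S)=H_z(S')$, where $z$ is the largest entry of $S$ and $S'$ is obtained by deleting one occurrence of $z$. The empty sample is mapped to $\emptyset$. All these maps ignore the order of the sample.

Let $U_{j,m}$ be the $j$th largest of $m$ independent uniform variables on $[0,1]$, and let $U_{0,m}=1$. We claim that $P(H(S))$ stochastically dominates $U_{k+1,m}$ when $m\ge k+1$. This suffices, because $\Pr[U_{k+1,m}\le1-\eps]=B_k(m,\eps)$, and $B_k(m,\eps)=1$ for $m\le k$.

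The claim is trivial for $k=-1$. For $k\ge0$, the intervals $(P(Z_{<z}),P(Z_{\le z})]$ are disjoint, are ordered like $Z$, and have total length one. Let $Q$ take the value $z$ on the interval of $z$. Generate $S$ as $(Q(u_1),\ldots,Q(u_m))$ with the $u_i$ independent and uniform. Condition on the position and the value $u$ of the largest $u_i$. Then $z=Q(u)$ is the largest entry of $S$. The other entries are i.i.d.\ from the image $P'$ under $Q$ of the uniform distribution on $(0,u)$. This distribution is supported on $Z_{\le z}$ and satisfies $uP'\le P$. Hence $P(H(S))\ge uP'(H_z(S'))$. By induction the right side dominates $uU_{k,m-1}$, which has the conditional law of the $(k+1)$st largest $u_i$.\qed
\end{proof}

\begin{lemma}\label{lem:rows}
Let $|Z|\ge\aleph_k$ and $m,N\ge1$, and let $F(S)$ be a finite subset of $Z$ for each $S\in Z^m$. There is $Y\subseteq Z$ of size $\ell=(k+1)N$ such that, for $S$ uniform in $Y^m$ and every $0<a<1$,
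\[\Pr\bigl[\,|Y\setminus F(S)|\ge(a-1/N)\ell\,\bigr]\ge L_k(m,a).\]
\end{lemma}

\begin{proof}
Take disjoint $Z_0,\ldots,Z_k\subseteq Z$ with $|Z_j|=\aleph_j$. For $j=k,k-1,\ldots,0$ we choose a \emph{row} $y_{j,1},\ldots,y_{j,N}$ in $Z_j$, one point at a time. When $y_{j,t}$ is to be chosen, let $W$ consist of $Z_0\cup\cdots\cup Z_{j-1}$ and the points chosen so far. The set $W\cup\bigcup_{S\in W^m}F(S)$ has size less than $\aleph_j$, and we pick $y_{j,t}\in Z_j$ outside it. Let $Y$ be the union of the rows. By construction, for $S\in Y^m$,
\begin{equation}\label{eq:free}
\text{if none of }y_{j,t},\ldots,y_{j,N}\text{ occurs in }S,\text{ then }y_{j,t}\notin F(S).
\end{equation}

Now draw $S$ and inspect the points of $Y$ one by one, where inspecting a point reveals which entries of $S$ equal it. Treat the rows in turn. In row $j$, inspect $y_{j,N},y_{j,N-1},\ldots$, and \emph{close} the row when a point occurring in $S$ is found or the row is exhausted. After all rows are closed, inspect the remaining points in a fixed order.

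Let $r=\lfloor a\ell\rfloor$, and let $J$ be the number of entries of $S$ located during the first $r$ inspections. At every step, the entries not yet located are conditionally independent and uniform on the uninspected points. So $J$ has the same law as for a fixed order of inspection, namely $\mathrm{Bin}(m,r/\ell)$. As $r/\ell\le a$, with probability at least $L_k(m,a)$ we have $J\le k-\lfloor(k+1)a\rfloor$.

Suppose this happens. In the first $r$ steps, at most $J$ rows are closed by finding a sample point, and at most $\lfloor r/N\rfloor\le\lfloor(k+1)a\rfloor$ are exhausted. Thus one of the $k+1$ rows is not yet closed. Consequently~\eqref{eq:free} applies to every point inspected so far that does not occur in $S$. There are at least $r-k\ge a\ell-(k+1)=(a-1/N)\ell$ such points.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:fin}]
The upper bound is Lemma~\ref{lem:upper}. Given a learner $G$ and $a\in(\eps,1)$, apply Lemma~\ref{lem:rows} with $F=G$ and $N\ge1/(a-\eps)$. On the uniform distribution on $Y$, the learner fails with probability at least $L_k(m,a)$. Let $a$ decrease to $\eps$.\qed
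\end{proof}

The lower bound uses only $|Z|\ge\aleph_k$. If $|Z|\ge\aleph_\omega$, it therefore gives $\delta_\F(m,\eps)=1$ for all $m$ and all $\eps<1$. Taking $Z=\R$ recovers the theorem of~\cite{BHMSY17}.

\section{Independence for countable classes}\label{sec:main}

We follow the usual conventions on forcing~\cite{Jech}. In particular, Borel sets and measures of the ground model are interpreted in an extension through their codes. So $\Ccal$ and $\Ical$ keep their definitions.

\begin{theorem}[Main theorem]\label{thm:main}
Let $V$ be a model of ZFC, and let $1\le k\le\omega$ satisfy $\aleph_k\le2^{\aleph_0}$ in $V$. There is a ccc forcing extension $V_k$, with the same cardinals, cofinalities and cardinal exponentiation as $V$, with the following property. If $\F$ is a countable $v$-thin open $\omega$-cover of $\R$ in $V$, then in $V_k$, for all $m\ge1$ and $0<\eps<1-v$,
\begin{align*}
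L_k\Bigl(m,\frac{\eps}{1-v}\Bigr)\le\ &\delta_\F(m,\eps)\le B_k(m,\eps)&&\text{if }k<\omega,\\
&\delta_\F(m,\eps)=1&&\text{if }k=\omega.
\end{align*}
The lower bounds hold already for finitely supported distributions.
\end{theorem}

The proof rests on two lemmas of ZFC. Recall that $\cofN$ is the least size of a family of Lebesgue null sets such that every null set lies in one of them. We use the following theorem of Bartoszy\'nski~\cite{Bar} (see also~\cite[Section~2.3]{BJ}).
\begin{quote}
There is a family $\Phi$ of $\cofN$ functions $\varphi$, each assigning to every $n\in\N$ a set $\varphi(n)\subseteq\N$ of size at most $2^n$, such that for every $f:\N\to\N$ some $\varphi\in\Phi$ satisfies $f(n)\in\varphi(n)$ for all large $n$.
\end{quote}

\begin{lemma}\label{lem:cover}
Suppose $\cofN\le\aleph_k$ with $k<\omega$, and let $\F$ be an open $\omega$-cover of a $\sigma$-compact metric space $X$. For every $m$ there is a learner for $\F$ whose failure probability at each accuracy $\eps$ is at most $B_k(m,\eps)$.
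\end{lemma}

\begin{proof}
Write $X$ as the union of compact sets $K_1\subseteq K_2\subseteq\cdots$. Fix $n$ and put $s=n2^n$. The open sets $h^s$, $h\in\F$, cover the compact space $K_n^s$. By the Lebesgue number lemma, $K_n$ has a finite partition into cells so small that any product of $s$ cells lies in some $h^s$. Thus any union of at most $n2^n$ cells of $K_n$ lies in a member of $\F$.

Number the cells of each $K_n$. Let $f_x(n)$ be the number of the cell containing $x$, or $0$ if $x\notin K_n$. Assign to $x$ a pair $p(x)=(\varphi,n_0)$ in $Z=\Phi\times\N$ such that $x\in K_{n_0}$ and $f_x(n)\in\varphi(n)$ for all $n\ge n_0$.

Let $F\subseteq Z$ be finite, and take $n$ larger than $|F|$ and than all second coordinates in $F$. Then $p^{-1}(F)$ is covered by at most $n2^n$ cells of $K_n$, and so lies in a member of $\F$. Since $|Z|\le\aleph_k$, Lemma~\ref{lem:upper} provides a map $H$ for $Z$. On a sample $S$, output a member of $\F$ containing $p^{-1}(H(p(S)))$. The bound follows by applying Lemma~\ref{lem:upper} to the image of $P$ under $p$.\qed
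\end{proof}

For the second lemma, let $\F$ be a countable class that is $v$-thin with witness $\mu$. Fix a Borel map $q:[0,1]\to\R$ carrying Lebesgue measure to $\mu$. Give $\Omega=[0,1]^Z$ the product $\sigma$-algebra and the product measure. The random variables $\xi_\alpha(w)=q(w_\alpha)$, $\alpha\in Z$, are independent with law $\mu$.

\begin{lemma}\label{lem:random}
Let $|Z|\ge\aleph_j$ with $j<\omega$, and let $g_S:\Omega\to\F$ be measurable for each $S\in Z^m$. For all $a,\gamma\in(0,1)$ there are a nonempty finite $Y\subseteq Z$ and a set $R\subseteq Y^m$ with $|R|\ge L_j(m,a)|Y|^m$ such that the following event has probability at least $1-\gamma$:
\begin{equation}\label{eq:event}
|\{\alpha\in Y:\xi_\alpha\notin g_S\}|\ge\bigl((1-v)a-2\gamma\bigr)|Y|\quad\text{for all }S\in R.
\end{equation}
\end{lemma}

\begin{proof}
Choose $N\ge1/\gamma$ so large that $\ell=(j+1)N$ satisfies $\ell^me^{-2\gamma^2\ell}\le\gamma/2$. Every event in $\Omega$ can be approximated in measure by events depending on finitely many coordinates. Since $\F$ is countable, for each $S$ there is therefore a measurable $g'_S:\Omega\to\F$ that depends on a finite set $F(S)$ of coordinates and satisfies $\Pr[g_S\ne g'_S]\le\gamma/(2\ell^m)$.

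Take $Y$ from Lemma~\ref{lem:rows}, and let $R$ consist of those $S\in Y^m$ with $|Y\setminus F(S)|\ge(a-1/N)\ell$. Fix $S\in R$ and condition on the coordinates in $F(S)$. The events $\xi_\alpha\notin g'_S$, for $\alpha\in Y\setminus F(S)$, are then independent, and each has probability at least $1-v$. By Hoeffding's inequality, at least $(1-v)(a-1/N)\ell-\gamma\ell$ of them occur, except with probability at most $e^{-2\gamma^2\ell}$. A union bound over these exceptions and the events $g_S\ne g'_S$, for $S\in R$, gives~\eqref{eq:event}.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
\emph{The model.} We use standard properties of amoeba and random forcing~\cite[Chapter~3]{BJ}. Amoeba forcing is ccc, has size continuum, and makes the union of all Borel null sets coded in the ground model null. Let $V'$ be obtained from $V$ by iterating it $\omega_1$ times with finite support. Every Borel code in $V'$ appears at a countable stage, so $\cofN=\aleph_1$ in $V'$. Let $V_k=V'[w]$ be obtained by forcing with the measure algebra of $\Omega=[0,1]^Z$, where $Z=\omega_k$ and $w$ is the generic point.

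Both steps are ccc and have dense subsets of size at most $2^{\aleph_0}$. For the second step this uses $\aleph_k^{\aleph_0}\le2^{\aleph_0}$. Such a forcing preserves cardinals and cofinalities. It also preserves $\lambda^\theta$ for $\lambda\ge2$ and infinite $\theta$, since there are at most $((2^{\aleph_0}\cdot\lambda)^{\aleph_0})^\theta=\lambda^\theta$ nice names for functions from $\theta$ to $\lambda$. Being an $\omega$-cover is a $\Pi^1_1$ property of the code of $\F$, so it persists in $V'$ and $V_k$. So do the inequalities $\mu(h)\le v$.

\smallskip
\emph{The upper bound.} Let $k<\omega$. By Lemma~\ref{lem:cover}, it is enough to check that $\cofN\le\aleph_k$ in $V_k$. If $A\in V'$ is a countable subset of $Z$ and $D\subseteq[0,1]^A\times\R$ is a Borel null set coded in $V'$, then the section of $D$ at $w|_A$ is null. Every null set of $V_k$ lies in such a section. In $V'$, the countable subsets of $\omega_k$ have a cofinal subfamily of size $\aleph_k$, by induction on $k$. For each $A$ in this subfamily, the null subsets of $[0,1]^A\times\R$ have a cofinal subfamily of $\aleph_1$ Borel sets. The resulting $\aleph_k$ sections are cofinal among the null sets of $V_k$.

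\smallskip
\emph{The lower bound.} Let $j\le k$ be finite, and let $G:\R^m\to\F$ be a learner in $V_k$. Choose a name $\dot G\in V'$ for it that is forced to be such a function. Each random variable $\xi_\alpha$ is a name for a real. For $S=(\alpha_1,\ldots,\alpha_m)\in Z^m$, the Boolean values of the statements
\[\dot G(\xi_{\alpha_1},\ldots,\xi_{\alpha_m})=h\qquad(h\in\F)\]
form a countable partition of $\Omega$ modulo null sets. They define, in $V'$, a measurable function $g_S:\Omega\to\F$. The Boolean value of ``$\xi_\alpha\in\dot G(\xi_{\alpha_1},\ldots,\xi_{\alpha_m})$'' is then the event $\xi_\alpha\in g_S$.

Fix a rational $a$ with $\eps/(1-v)<a<1$. For each rational $\gamma\in(0,1)$, apply Lemma~\ref{lem:random} in $V'$ to obtain a set $Y_\gamma$ and the event $E_\gamma$ in~\eqref{eq:event}. In $V_k$, let $P_\gamma$ be the law of $\xi_\alpha(w)$ for $\alpha$ uniform in $Y_\gamma$. The event $E_\gamma$ is a finite Boolean combination of the events $\xi_\alpha\in g_S$, and so it forces
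\[\Pr_{T\sim P_\gamma^m}\bigl[1-P_\gamma(\dot G(T))\ge(1-v)a-2\gamma\bigr]\ge L_j(m,a).\]
Since $E_\gamma$ has measure at least $1-\gamma$, every condition is compatible with $E_\gamma$ for all small $\gamma$. By genericity, the generic filter contains $E_\gamma$ for arbitrarily small $\gamma$, and in particular for one with $(1-v)a-2\gamma\ge\eps$. As $\Opt_{P_\gamma}=1$, the failure probability of $G$ is at least $L_j(m,a)$.

If $k<\omega$, take $j=k$ and let $a$ decrease to $\eps/(1-v)$. If $k=\omega$, take $j$ so large that $L_j(m,a)=1$.\qed
\end{proof}

\begin{corollary}\label{cor:ind}
If ZFC is consistent, then the learnability of $\Ccal$ and the learnability of $\Ical$ are each independent of ZFC, and of $\mathrm{ZFC}+(2^{\aleph_0}=\aleph_{\omega+1})$. More precisely, every model of $2^{\aleph_0}>\aleph_\omega$ has the following extensions, all with its cardinal arithmetic.
\begin{enumerate}
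\item An extension in which neither class is weakly learnable.
\item For each integer $k\ge1$, an extension in which both classes have sample complexity $\Theta((k+\log(1/\delta))/\eps)$ for $\eps\le1/4$ and $\delta\le1/2$, and in which
\[\delta_\Ical(m,\eps)=\Pr[\mathrm{Bin}(m,\eps)\le k]\quad\text{for all }m\ge1\text{ and }\eps<1/(k+1).\]
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $v=1/2$ and use~\eqref{eq:order}. For the exact formula, let $v$ decrease to $0$.\qed
\end{proof}

The reduction from EMX to proper classification of Asilis et al.~\cite{ADDST} now gives an example with countably many hypotheses and labels.

\begin{corollary}
Let $f_n(x)=0$ if $\cos(nx)>0$, and $f_n(x)=n$ otherwise. If ZFC is consistent, it does not decide whether $\{f_n:n\ge1\}$ is properly PAC learnable in the realizable case, over countably supported distributions.
\end{corollary}

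\begin{proof}
Suppose $\Ccal$ is learnable. If a nonzero label $n$ is observed, output $f_n$, which is the target. Otherwise output the $f_{n'}$ for which the EMX learner returns $C_{n'}$. Against the target $f_n$, its error is at most $P(\R\setminus C_n)+P(\R\setminus C_{n'})$. The second term is small with high probability. If the first exceeds $\eps$, then all labels are zero with probability at most $(1-\eps)^m$. So the class is properly learnable.

Conversely, every finitely supported $P$ with all labels zero is realizable, and the error of $f_n$ on it is $1-P(C_n)$. A proper learner thus learns $\Ccal$ over finitely supported distributions, which is impossible in $V_\omega$.\qed
\end{proof}

\section{Monotone compression for null sets}\label{sec:null}

We next identify the quantity that controls $\Ical$ in every model.

\begin{definition}[The symmetry number]
Let $\nu$ be the least $n\ge1$ for which there is a map $\eta$, from $(n-1)$-element subsets of $\R$ to null sets, such that every $n$-element set $T$ has a point $x$ with $x\in\eta(T\setminus\{x\})$. If there is no such $n$, let $\nu=\infty$.
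\end{definition}

In the language of~\cite{BHMSY17}, such a map amounts to an $n\to(n-1)$ monotone compression scheme for the null sets. Its nonexistence is the $n$-point form of Freiling's axiom for null sets. Since $\R$ is not null, $\nu\ge2$.

\begin{theorem}\label{thm:null}
The following are equivalent: $\Ical$ is learnable; $\Ical$ is weakly learnable; $\nu<\infty$. When they hold, for $\eps\le1/4$ and $\delta\le1/2$,
\[m_\Ical(\eps,\delta)=\Theta\Bigl(\frac{\nu+\log(1/\delta)}{\eps}\Bigr).\]
\end{theorem}

We need a sharp generalization bound for monotone compression. It relies on Bollob\'as's inequality~\cite{Bol}: if $|A_i|=d$, $|A'_i|=s$, and $A_i\cap A'_j=\emptyset$ exactly when $i=j$, then there are at most $\binom{d+s}{s}$ pairs $(A_i,A'_i)$. A similar count appears in~\cite{FP}.

\begin{lemma}\label{lem:moment}
Let $\zeta$ map $d$-element subsets of $X$ to subsets of $X$, so that every $(d+1)$-element set $U$ has a point $x\in\zeta(U\setminus\{x\})$. For a sample $S$, let $H(S)$ consist of the entries of $S$ and the points of all sets $\zeta(T)$, where $T$ is a set of $d$ distinct entries. Then for $m\ge d$ and $s\ge1$,
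\[\Pr_{S\sim P^m}[P(H(S))\le1-\eps]\le\Bigl(\frac{d+s}{\eps(m+s)}\Bigr)^s.\]
\end{lemma}

\begin{proof}
Fix $x_1,\ldots,x_{m+s}$. For a set $J$ of indices, write $x_J$ for the corresponding subsample. Call $J$ \emph{closed} if $x_i\notin H(x_J)$ for all $i\notin J$. If $|J|>d$, some $i\in J$ satisfies $x_i\in H(x_{J\setminus\{i\}})$, either because a point is repeated or by the assumption on $\zeta$. Since $H$ is monotone, every closed set containing $J\setminus\{i\}$ contains $J$. Repeating this step, we find in each $J$ of size $m$ a subset $J_0$ of size $d$ such that every closed set containing $J_0$ contains $J$.

For closed sets $J,J'$ of size $m$, the set $J_0$ is therefore disjoint from the complement of $J'$ exactly when $J=J'$. By Bollob\'as's inequality, at most $\binom{d+s}{s}$ sets of size $m$ are closed. Drawing the $x_i$ independently from $P$ and using symmetry,
\[\E\bigl[(1-P(H(S)))^s\bigr]=\Pr[\{1,\ldots,m\}\text{ is closed}]\le\frac{\binom{d+s}{s}}{\binom{m+s}{s}}\le\Bigl(\frac{d+s}{m+s}\Bigr)^s.\]
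Markov's inequality completes the proof.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:null}]
Suppose $n=\nu$ is finite, with witness $\eta$. Put $s=\lceil\log_2(1/\delta)\rceil$ and $m=\lceil2(n+s)/\eps\rceil$. Cover each $\eta(A)$ by rational open intervals $I_1(A),I_2(A),\ldots$ of total length at most $1/(2n\binom mn)$. For an $n$-element set $T$, let $i(T)$ be the least $i$ such that some $x\in T$ lies in $I_i(T\setminus\{x\})$, and put
\[\zeta(T)=\bigcup_{y\in T}\ \bigcup_{i\le i(T)}I_i(T\setminus\{y\}).\]
Given a set $U$ of size $n+1$, choose an $n$-element subset $T$ minimizing $i(T)$, with witness $x\in T$. The set $T'=U\setminus\{x\}$ contains $T\setminus\{x\}$ and has $i(T')\ge i(T)$. Hence $x\in\zeta(T')$, and Lemma~\ref{lem:moment} applies with $d=n$. The set $H(S)$ consists of finitely many points and finitely many rational intervals of total length at most $1/2$, so it lies in a member of $\Ical$. The learner that outputs such a member fails with probability at most $2^{-s}\le\delta$.

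For the converse, let $1\le d<\nu$ and $\eps<1/2$. We show that
\begin{equation}\label{eq:nulllower}
\delta_\Ical(m,\eps)\ge B_{\lfloor d/2\rfloor}(m,2\eps).
\end{equation}
Given a learner $G$, put $G_t(S)=2^{-t}G(2^tS)$ for $t\in\N$. Each $G_t$ has the same failure probability as $G$, and its outputs have measure at most $2^{-t}$. By the Borel--Cantelli lemma,
\[\eta(A)=\{0\}\cup\bigcup_{S\in(A\cup\{0\})^m}\limsup_{t\to\infty}G_t(S)\]
is null for every finite $A$. Since $d<\nu$, there is a $d$-element set $T$ with $x\notin\eta(T\setminus\{x\})$ for all $x\in T$. In particular $0\notin T$. For all large $t$ and all $S\in(T\cup\{0\})^m$, the set $G_t(S)$ omits every point of $T$ that does not occur in $S$. Give each point of $T$ mass $2\eps/d$, and put the remaining mass on $0$. Then $G_t$ fails whenever at most $\lfloor d/2\rfloor$ examples fall in $T$. This proves~\eqref{eq:nulllower}.

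If $\nu=\infty$, taking $d=2m$ and $\eps=1/3$ rules out weak learning. Otherwise take $d=\nu-1$ and use~\eqref{eq:order}.\qed
\end{proof}

\section{On the role of the cardinality of the continuum}\label{sec:card}

One might hope for a countable class that is learnable exactly when $2^{\aleph_0}<\aleph_\omega$, like the class of finite sets. We show that no countable class of Borel sets behaves in this way. Here the class need not be open or an $\omega$-cover.

\begin{definition}[Local learnability]
A class $\F$ is \emph{locally learnable} if, for all $\eps,\delta>0$, the $(\eps,\delta)$ sample complexities of the traces $\{h\cap F:h\in\F\}$ on finite domains $F\subseteq X$ are bounded independently of $F$.
\end{definition}

\begin{theorem}\label{thm:local}
If $\cofN<\aleph_\omega$, then a countable class of Borel subsets of $\R$ is learnable if and only if it is locally learnable.
\end{theorem}

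\begin{proof}
A learner restricts to every finite domain, which gives one direction. Suppose $\F=\{h_1,h_2,\ldots\}$ is locally learnable and $\cofN=\aleph_k$. Replace each point by its sequence of memberships in the $h_i$. The domain becomes an analytic set $X\subseteq\{0,1\}^\N$, with $h_i=\{x\in X:x_i=1\}$. Write $\val_P(G)=\E_S P(G(S))$, and call $\max_{i\le n}P(h_i)-\val_P(G)$ the \emph{$n$-regret} of $G$. Fix $\eps>0$. By Markov's inequality, it suffices to find a learner with $\val_P\ge\Opt_P-9\eps$ for all $P$.

\smallskip
\emph{Step 1: there is $M$ such that, for every $n$, some learner $G_n:X^M\to\F$ has $n$-regret at most $5\eps$ on all distributions.}

Local learnability gives $m$ such that each nonempty finite $F\subseteq X$ has a learner $G_F:F^m\to\F$ with $\val_P(G_F)\ge\Opt_P-\eps$ for all $P$ on $F$. Let $l\ge n$ bound the indices of its finitely many outputs. Let $O_F$ be the set of points of $X$ that agree with a point of $F$ in the first $l$ coordinates. Replacing each example by such a point of $F$ and running $G_F$ gives $n$-regret at most $\eps$ on distributions supported on $O_F$. The sets $O_F$ form an open $\omega$-cover of $X$.

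We use the following observation twice. Suppose a first sample selects a nonempty set $O$ with $\E P(O)\ge1-\eps$, and each possible $O$ has a learner with $n$-regret at most $\rho$ on distributions supported on $O$. Run that learner on fresh examples, replacing those outside $O$ by a fixed point of $O$. This changes the distribution by at most $1-P(O)$ in total variation, so the combined learner has $n$-regret at most $\rho+2\eps$.

Choose $m'$ with $B_k(m',\eps/2)\le\eps/2$. For a nonempty compact $K\subseteq X$, apply Lemma~\ref{lem:cover} to the sets $O_F\cap K$ with $F\subseteq K$. The observation gives $n$-regret at most $3\eps$ on $K$, with $m+m'$ examples. Next, Bartoszy\'nski's theorem implies that $\N^\N$ is a union of at most $\aleph_k$ compact sets. Hence so is its continuous image $X$. Assign to each point one of these sets that contains it. By Lemma~\ref{lem:upper}, $m'$ examples select a nonempty finite union $K$ of them with $\E P(K)\ge1-\eps$. The observation now yields $G_n$, with $M=m+2m'$.

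\smallskip
\emph{Step 2: choosing $n$.} Draw $t$ examples, with empirical distribution $\hat P$. Let $\hat n$ be the least index maximizing $\hat P(h_n)$, and run $G_{\hat n}$ on $M$ fresh examples. To analyze this rule we apply a learner to the empirical distribution, as in~\cite{SSSS}.

Call $n$ \emph{bad} if $\val_P(G_n)<\Opt_P-8\eps$. By Step~1, only finitely many $n$ are bad. If none is, we are done. Otherwise let $b$ be the largest, and fix $h\in\F$ with $P(h)\ge\Opt_P-\eps$. For every distribution $Q$ we have $\val_Q(G_b)=Q^{M+1}(A)$, where $A=\{(S,x):x\in G_b(S)\}$. Hence the mean of $\val_{\hat P}(G_b)$ is within $(M+1)^2/t$ of $\val_P(G_b)$, and changing one example changes $\val_{\hat P}(G_b)$ by at most $(M+1)/t$. By the bounded differences inequality, for some $t$ depending only on $M$ and $\eps$, with probability at least $1-\eps$ we have both $\val_{\hat P}(G_b)\le\val_P(G_b)+\eps$ and $\hat P(h)\ge\Opt_P-2\eps$. In that event,
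\[\max_{i\le b}\hat P(h_i)\le\val_{\hat P}(G_b)+5\eps<\Opt_P-2\eps\le\hat P(h).\]
So $\hat n>b$, and $\hat n$ is not bad. The value of the whole learner is at least $\Opt_P-9\eps$.\qed
\end{proof}

\begin{corollary}
Let $\F$ be a countable class of Borel subsets of $\R$ in $V$.
\begin{enumerate}
\item All forcing extensions satisfying $2^{\aleph_0}<\aleph_\omega$ agree on whether $\F$ is learnable.
\item If $\F$ is learnable in some forcing extension, then it is learnable in forcing extensions with arbitrarily large continuum.
\end{enumerate}
\end{corollary}

\begin{proof}
Local learnability depends only on which finite set systems occur as traces of $\F$. The occurrence of a given system is a $\Sigma^1_1$ statement about the code of $\F$, so forcing does not change local learnability. The first part follows from Theorem~\ref{thm:local}, since $\cofN\le2^{\aleph_0}$. For the second, enlarge the continuum, and then force $\cofN=\aleph_1$ as in the proof of Theorem~\ref{thm:main}.\qed
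\end{proof}

Thus the assumption $2^{\aleph_0}>\aleph_\omega$ in Corollary~\ref{cor:ind} cannot be weakened by choosing a different countable Borel class.

\section{Future research}\label{sec:future}

\subsubsection{A characterization for the cosine class.}
Theorem~\ref{thm:null} uses the freedom to take unions of intervals, which is not available in $\Ccal$.
\begin{question}
Is it consistent that $\Ical$ is learnable while $\Ccal$ is not?
\end{question}

\subsubsection{Large errors.}
For $\eps\ge1/(k+1)$, Theorem~\ref{thm:fin} does not determine the failure probability exactly. This range is related to the existence of large finite free sets, which can depend on the model even when the cardinality is fixed~\cite{KS}.
\begin{question}
For which $k$ and $\eps$ does ZFC prove that the upper bound in Theorem~\ref{thm:fin} is attained for every $m$?
\end{question}

\end{document}
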